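# Learning stabilizing feedback gains for stochastic linear systems from resettable experiments: the optimal observation time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy iteration for stochastic linear quadratic control needs a mean-square stabilizing gain to start from. We determine how long an unknown linear Itô system must be observed to find one, when its state can be reset and is recorded exactly and continuously. Suppose the system is driven by $d$ Brownian motions, has noise level at most $\sigma$, and has stabilization margin at least $\varrho$. For $\delta\le1/4$, a total time of order $\sigma^2\varrho^{-2}d(d+\log(1/\delta))$ yields a stabilizer with probability $1-\delta$, whatever the numbers of states and inputs. Once both numbers are at least $d$, no adaptive method achieves a better worst-case order. For one Brownian motion we find the exact constant as $\delta\to0$ for every stabilizable system, among methods that return a wrong gain with probability at most $\delta$ on all systems. Given prior bounds on the coefficients and the optimal cost, a dimension-free observation time is also attained with polynomially many discrete measurements.

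## 1. Introduction

Reinforcement learning can solve infinite-horizon stochastic linear quadratic (SLQ) problems in which the state and the control enter both the drift and the diffusion. Policy iteration (PI) algorithms such as that of Li et al. [2] start from a known stabilizer. Zhang and Jia [1] removed this requirement for systems with one Brownian motion by solving a sequence of discounted problems. Cao, Wang and Cao [3] gave a related construction for indefinite costs. The guarantee in [1] assumes exact expectations of trajectory integrals, and that paper closes by raising the question of sample complexity.

Finite-sample results exist for neighboring problems. Perdomo et al. [4] and Zhao et al. [5] analyzed the discount method for deterministic dynamics. Identification under multiplicative noise is studied in [6, 7, 8], and identification for continuous-time stabilization in [9]. Tsiamis et al. [10] showed that, under additive noise, stabilization can require a number of samples exponential in the dimension. For the model of [1], we know of no earlier matching upper and lower bounds, and of no bound independent of the dimension.

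In this paper, we measure the data by the total duration of all trajectories, with resets allowed. We show that this cost is governed by the number $d$ of Brownian motions, and not by the numbers $n$ of states and $m$ of inputs.

1. Under continuous observation, with noise level at most $\sigma$, margin at least $\varrho$ and $\delta\le 1/4$, the minimax time has order
$$
\frac{\sigma^2}{\varrho^2}\,d\Big(d+\log\frac1\delta\Big).
$$
The upper bound holds for all $n,m$ (Theorem 3.1). The lower bound holds for $n,m\ge d$ (Theorem 3.2).
2. Suppose coefficient bounds are known and the optimal cost matrix has norm at most $J$. Then the same upper bound holds with $J$ in place of $1/\varrho$, using polynomially many state measurements (Theorem 3.3). The number of measurements does depend on $n$ and $m$.
3. For $d=1$ and continuous observation, consider methods whose error probability is at most $\delta$ on every system. On each stabilizable system, the optimal expected time is $(2r^{-2}+o(1))\log(1/\delta)$, where $r$ is a margin along a single line of systems (Theorem 3.4).

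It is classical that quadratic variation reveals the diffusion and that degenerate noise exposes part of the drift; see [11] for additive noise. Under multiplicative noise, the part of the drift that remains to be estimated lies in the reflexive closure of the span of the noise matrices, a notion from operator theory [12]. Constant Girsanov shifts account for only $d$ directions, but this space can have dimension of order $d^2$. An upper bound of that order also follows from the max-rank inequality in [13].

A dimension count combined with the Kiefer–Wolfowitz design [14] would give a time of order $d^4$. Our main tool is a design that exploits the low rank of the space in every direction (Lemma 3.3). We combine it with the Gaussian smoothing argument of Catoni and Giulini [15]. The lower bounds use changes of measure familiar from bandit identification [16, 17].

Section 2 defines the experiments and the margin. Section 3 contains the algorithms and the four theorems. Section 4 gives two examples.

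**Notation.** We write $|\cdot|$ for the Euclidean norm. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Matrix spaces carry the inner product $\langle H,H'\rangle=\operatorname{Tr}(H^\top H')$. The symbols $\prec,\preceq$ refer to the order on symmetric matrices. The relative entropy between Bernoulli laws is $\mathrm{kl}(p,q)$. The letter $c$ denotes positive absolute constants whose value may change.

## 2. Problem formulation and preliminaries

**A. Problem formulation**

Let $W=(W_1,\dots,W_d)$ be a standard Brownian motion. A system $\Sigma$ is an equation
$$
dX=(AX+Bu)\,dt+\sum_{j=1}^d(C_jX+D_ju)\,dW_j,\qquad X\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{2.1}
$$
All matrices are constant and unknown. Put $N=n+m$, $z=(x,u)\in\mathbb R^N$, $F=[A\ B]$ and $G_j=[C_j\ D_j]$. Define
$$
\Gamma(z)=\sum_jG_jzz^\top G_j^\top,\qquad v(y,z)=y^\top\Gamma(z)y,\qquad \sigma(\Sigma)^2=\max_{|y|=|z|=1}v(y,z).
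$$
We call $\sigma(\Sigma)$ the *noise level*. For $d=1$ it equals $\|[C\ D]\|_2$.

**Definition 2.1.** A *procedure* records $X$ continuously and has an independent random seed. At stopping times of its record, finitely many in each bounded interval, it may reset the state to any value. At those times it may also choose a new input law $u(t)=KX(t)+e(t)$, with $e$ locally bounded. It returns a gain $\widehat K$ at a stopping time $\tau\le\infty$, called the *observation time*. All decisions are Borel nonanticipating functions of the record and the seed.

Independent trajectories can be laid end to end, so this includes the data collection in [1]. The bases, maximizers and gains chosen below can be taken Borel by standard measurable selection.

**B. Mean-square stabilizers and their cost**

A gain $K$ is a *stabilizer* if $u=KX$ gives $\mathbb E|X(t)|^2\to0$ from every initial state. The set of stabilizers is $\mathcal K(\Sigma)$. For symmetric $P$, define the symmetric matrix $\mathcal L_K(P)$ by
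$$
x^\top\mathcal L_K(P)x=2x^\top PFz+\operatorname{Tr}(P\Gamma(z)),\qquad z=(x,Kx).
$$
Fix SLQ weights $Q\succeq I_n$ and $R\succeq I_m$. The following facts are standard [18].

**Lemma 2.1.** A gain $K$ is a stabilizer if and only if $\mathcal L_K(P)\prec0$ for some $P\succ0$. In that case $-\mathcal L_K^{-1}$ exists and preserves order, and the cost matrix of $K$ is $P_K=-\mathcal L_K^{-1}(Q+K^\top RK)$. If $\mathcal K(\Sigma)\ne\emptyset$, some stabilizer has the smallest cost matrix $P^*$.

In particular, stabilization is an open semialgebraic condition on the gain and the coefficients.

**Lemma 2.2.** Suppose two systems $\Sigma,\Sigma'$ satisfy $\|F-F'\|_2\le\varepsilon$, and $|v-v'|\le\gamma$ on pairs of unit vectors. Let $K\in\mathcal K(\Sigma)$, and assume $\beta=(2\varepsilon+n\gamma)\|P_K\|_2<1$. Then $K\in\mathcal K(\Sigma')$ and $P_K'\preceq P_K/(1-\beta)$.

*Proof.* Passing from $\Sigma$ to $\Sigma'$ changes $x^\top\mathcal L_K(P_K)x$ by at most $\beta|z|^2\le\beta x^\top(Q+K^\top RK)x$. Hence $\mathcal L'_K(P_K)\preceq-(1-\beta)(Q+K^\top RK)$. Apply Lemma 2.1. ∎

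**C. The hidden space and the margin**

Call $(y,z)$ *silent* if $v(y,z)=0$. The *hidden space* is
$$
\mathcal H=\{\Delta\in\mathbb R^{n\times N}:y^\top\Delta z=0\text{ for every silent }(y,z)\}.
$$
It depends only on $\Gamma$. Every $\Delta\in\mathcal H$ satisfies
$$
\Delta z\in\operatorname{span}_j\{G_jz\},\qquad \Delta^\top y\in\operatorname{span}_j\{G_j^\top y\}\qquad\text{for all }y,z. \tag{2.2}
$$

**Definition 2.2.** The *margin* $\varrho(\Sigma)$ of a stabilizable system is the supremum of all $s\ge0$ for which one gain stabilizes every system with noise matrices $G_j$ and drift $F+\Delta$, where $\Delta\in\mathcal H$ and $\|\Delta\|_2\le s$.

Lemma 2.2 shows that every stabilizable system has a positive margin:
$$
\varrho(\Sigma)\ge\frac1{2\|P^*\|_2}. \tag{2.3}
$$

**Lemma 2.3.** If $d=1$, then $\Gamma$ determines $G=G_1$ up to sign, and $\mathcal H=\mathbb RG$.

*Proof.* The polynomial identity $(y^\top Gz)^2=(y^\top G'z)^2$ forces $G'=\pm G$. The second claim is clear if $G=0$. Otherwise write $G=\sum_{i\le n}s_iy_iz_i^\top$ in orthonormal bases, with $s_1>0$. The pairs $(y_i,z_j)$ with $i\ne j$ are silent, so every $\Delta\in\mathcal H$ is diagonal in these bases. For $i>1$, the pair $(y_1+y_i,\ s_1z_i-s_iz_1)$ is also silent. It gives $s_1\Delta_{ii}=s_i\Delta_{11}$. ∎

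## 3. Stabilizing linear systems via noise-adapted experiments

Let $\mathcal C$ be the class of stabilizable systems (2.1) with given $n,m,d$ that satisfy $\sigma(\Sigma)\le\sigma$ and $\varrho(\Sigma)\ge\varrho$. No bound on $A$ or $B$ is imposed. Define
$$
T^*=\inf\ \sup_{\Sigma\in\mathcal C}\mathbb E_\Sigma\tau,
$$
where the infimum is over procedures that, on every $\Sigma\in\mathcal C$, stop and return a stabilizer with probability at least $1-\delta$.

**A. Continuous observation**

We first identify what can be learned in arbitrarily short time.

**Lemma 3.1.** At most $2N^2$ trajectories, of arbitrarily small total duration, determine almost surely both $\Gamma$ and the orthogonal projection $F_0$ of $F$ onto $\mathcal H^\perp$.

*Proof.* Start from $x$, hold the input at $u$, and write $z_s=(X(s),u)$. The quadratic variation of $X$ is $\int_0^t\Gamma(z_s)ds$, whose derivative at zero is $\Gamma(z)$. The starting points $e_i+e_j$, $i\le j$, therefore determine the quadratic map $\Gamma$.

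Now let $(y,z)$ be silent, and let $I_k=[2^{-k-1},2^{-k}]$. Divide the increment of $y^\top X$ over $I_k$ by the length of $I_k$. The result is the average of $y^\top Fz_s$ over $I_k$, plus
$$
\xi_k=2^{k+1}\sum_j\int_{I_k}y^\top G_j(z_s-z)\,dW_j(s).
$$
Since $\mathbb E|z_s-z|^2=O(s)$, the $\xi_k$ have bounded variances. They are centered and uncorrelated, so their Cesàro means tend to zero almost surely [19, Theorem 5.1.2]. Thus the path determines $y^\top Fz$. Finally, $\mathcal H^\perp$ has a basis of at most $nN$ matrices $yz^\top$ with $(y,z)$ silent. ∎

It remains to estimate $F-F_0\in\mathcal H$. We use an approximate form of (2.2), which will also cover sampled data.

**Definition 3.1.** Let $\mathcal E\subseteq\mathbb R^{n\times N}$ have orthonormal basis $E_1,\dots,E_k$. We call $\mathcal E$ *$d$-thin* if, for all unit $z$ and $y$, there are subspaces $U_z,U'_y$ of dimension at most $d$ with
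$$
\sum_i\operatorname{dist}(E_iz,U_z)^2\le\frac1n,\qquad
\sum_i\operatorname{dist}(E_i^\top y,U'_y)^2\le\frac1n.
$$

The sums do not depend on the basis. By (2.2), $\mathcal H$ is $d$-thin.

**Lemma 3.2.** Let $\mathcal E$ be $d$-thin.

(a) For unit $y,z$, we have $\sum_i(y^\top E_iz)^2\le1$, $\sum_i|E_iz|^2\le2d$ and $\sum_i|E_i^\top y|^2\le2d$.

(b) If $c_i\in[0,1]$, $s=\sum_ic_i$ and $S=\sum_ic_iE_i^\top E_i$, then $s\le d(1+2\|S\|_2)+2$.

(c) $\dim\mathcal E\le7d^2$.

*Proof.* (a) The first bound is Bessel's inequality for $yz^\top$. Summing it over an orthonormal basis of $U_z$ gives $\sum_i|E_iz|^2\le d+1/n$. The third bound is symmetric.

(b) Let $g\sim\mathcal N(0,I_n)$, and let $\Psi$ have rows $\sqrt{c_i}\,g^\top E_i$. These rows lie within total squared distance $|g|^2/n$ of a subspace of dimension at most $d$. Cauchy–Schwarz, applied to the $d$ largest eigenvalues of $\Psi\Psi^\top$, gives
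$$
\|\Psi\|_F^2\le\sqrt d\,\|\Psi\Psi^\top\|_F+|g|^2/n. \tag{3.1}
$$
Every square matrix $H$ satisfies $\mathbb E(g^\top Hg)^2\le(\operatorname{Tr}H)^2+2\|H\|_F^2$. Apply this to $H=E_iE_j^\top$ and use $\operatorname{Tr}S=s$:
$$
\mathbb E\|\Psi\Psi^\top\|_F^2\le\sum_ic_i^2+2\operatorname{Tr}S^2\le s(1+2\|S\|_2).
$$
Since $\mathbb E\|\Psi\|_F^2=s$, taking expectations in (3.1) yields
$$
s\le\sqrt{sd(1+2\|S\|_2)}+1\le\frac s2+\frac d2(1+2\|S\|_2)+1.
$$

(c) Take all $c_i=1$. Then $\|S\|_2\le2d$ by (a), so $k\le4d^2+d+2$. ∎

A *design* is an $N\times N$ matrix $\Theta\succeq0$ of trace one. It defines a self-adjoint operator $V$ on $\mathcal E$ by $\langle\Delta,V\Delta'\rangle=\operatorname{Tr}(\Delta\Theta\Delta'^\top)$.

**Lemma 3.3.** Every $d$-thin space has a design for which $V\succ0$ and

(a) $\|\Delta\|_2^2\le10d\,\langle\Delta,V\Delta\rangle$ for all $\Delta\in\mathcal E$;

(b) at most $12d$ eigenvalues of $V$ are smaller than $1/(8d)$.

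*Proof.* Let $\phi(\lambda)=\log\lambda-4d\lambda$ for $0<\lambda\le1/(4d)$, and continue $\phi$ as a constant. Then $\phi$ is $C^1$, bounded above, and $\phi'(\lambda)=(1/\lambda-4d)_+$.

Choose $\Theta$ to maximize $\operatorname{Tr}\phi(V)$. This function is finite at $I/N$ and tends to $-\infty$ as $V$ becomes singular. Hence a maximizer exists and has $V\succ0$.

Let $(E_i,\lambda_i)$ be an orthonormal eigensystem of $V$. For unit $z$, differentiation in the feasible direction $zz^\top-\Theta$ gives
$$
\sum_i\phi'(\lambda_i)|E_iz|^2\le\sum_i\lambda_i\phi'(\lambda_i)=:s. \tag{3.2}
$$
Set $c_i=\lambda_i\phi'(\lambda_i)=(1-4d\lambda_i)_+$. Then $c_i\le\phi'(\lambda_i)/(4d)$, so (3.2) gives $\|S\|_2\le s/(4d)$ in Lemma 3.2(b). Therefore $s\le d+s/2+2$, and $s\le6d$.

Each eigenvalue below $1/(8d)$ contributes more than $1/2$ to $s$. This proves (b).

For (a), use $1/\lambda\le\phi'(\lambda)+4d$, (3.2) and Lemma 3.2(a). For unit $y,z$,
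$$
(y^\top\Delta z)^2\le\langle\Delta,V\Delta\rangle\sum_i\frac{(y^\top E_iz)^2}{\lambda_i}\le(s+4d)\langle\Delta,V\Delta\rangle.\qquad∎
$$

**Lemma 3.4.** Let $V$ be as in Lemma 3.3. Suppose a random $\Xi\in\mathcal E$ satisfies
$$
\mathbb Ee^{\langle\Xi,H\rangle}\le e^{\langle H,V^{-1}H\rangle/2}\qquad\text{for all }H\in\mathcal E.
$$
Then $\|\Xi\|_2\le27\sqrt{d(d+\log(2/\delta))}$ with probability at least $1-\delta$.

*Proof.* Put $\ell=\log(2/\delta)$. Write $\Xi=\Xi_0+\Xi_1$, where $\Xi_0$ is the projection onto the eigenspaces with eigenvalues below $1/(8d)$.

The vector $\zeta=V^{1/2}\Xi_0$ lies in a space of dimension at most $12d$. For an independent standard Gaussian $g$ in that space,
$$
\mathbb Ee^{\|\zeta\|_F^2/4}=\mathbb Ee^{\langle g,\zeta\rangle/\sqrt2}\le\mathbb Ee^{\|g\|_F^2/4}\le2^{6d}.
$$
So $\|\zeta\|_F^2\le17d+4\ell$ with probability at least $1-\delta/2$. On this event, Lemma 3.3(a) gives $\|\Xi_0\|_2^2\le170d(d+\ell)$.

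For $\Xi_1$, put $\psi(y,z)=\sum_i(y^\top E_iz)^2$. Since $V^{-1}\preceq8d\,I$ on the remaining eigenspaces,
$$
\mathbb E\exp\big(t\,y^\top\Xi_1z-4dt^2\psi(y,z)\big)\le1\qquad\text{for all }y,z.
$$
Fix $t>0$, and let $\pi=\mathcal N(0,I/d)$ on $\mathbb R^n\times\mathbb R^N$. By Fubini's theorem and Markov's inequality, the $\pi$-integral of this exponential is at most $2/\delta$ with probability at least $1-\delta/2$.

For unit $y,z$, let $\pi_{y,z}$ be the translate of $\pi$ by $(y,z)$. Its relative entropy with respect to $\pi$ is $d$. By Lemma 3.2,
$$
\int\psi\,d\pi_{y,z}=\psi(y,z)+\frac1d\sum_i\big(|E_iz|^2+|E_i^\top y|^2\big)+\frac{\dim\mathcal E}{d^2}\le12.
$$
On the preceding event, Jensen's inequality under $\pi_{y,z}$ gives, simultaneously for all unit $y,z$,
$$
t\,y^\top\Xi_1z\le48dt^2+d+\ell.
$$
The choice $t^2=(d+\ell)/(48d)$ yields $\|\Xi_1\|_2^2\le192d(d+\ell)$. Finally, $\sqrt{170}+\sqrt{192}<27$. ∎

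Write the design in spectral form, $\Theta=\sum_aw_az_az_a^\top$, with unit $z_a$ and $w_a>0$. Let $\Pi$ be the orthogonal projection onto $\mathcal E$. For vectors $b_a\in\mathbb R^n$, define the least-squares map
$$
\mathcal Tb=V^{-1}\Pi\sum_aw_ab_az_a^\top.
$$
For $H\in\mathcal E$, the definitions give
$$
\langle\mathcal Tb,H\rangle=\sum_aw_ab_a^\top(V^{-1}H)z_a,\qquad
\sum_aw_a|(V^{-1}H)z_a|^2=\langle H,V^{-1}H\rangle. \tag{3.3}
$$
Moreover,
$$
\mathcal T\big((\Delta z_a)_a\big)=\Delta\quad(\Delta\in\mathcal E),\qquad
\|\mathcal Tb\|_2\le\sqrt{10d}\,\max_a|b_a|. \tag{3.4}
$$
For the inequality, take $H=V\mathcal Tb$ in (3.3) to get $\langle\mathcal Tb,V\mathcal Tb\rangle\le\sum_aw_a|b_a|^2$, and apply Lemma 3.3(a).

> **Algorithm 1. Stabilization from continuous observation**
>
> **Input:** $d$, $\varrho$ and a duration $T$.
>
> 1. Recover $\Gamma$, $\mathcal H$ and $F_0$ by Lemma 3.1, in time at most $T$.
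> 2. Choose the design of Lemma 3.3 for $\mathcal E=\mathcal H$. Set $\eta=1/(2\sqrt{10d})$.
> 3. For each $a$, start from $z_a$ and hold the input constant for total time $w_aT$. Reset to $z_a$ whenever $|z_s-z_a|=\eta$. Let $\bar z_a$ be the time average of $z_s$. Let $b_a$ be the total increment of $X$, excluding resets, divided by $w_aT$.
> 4. Solve $\mathcal T((\widehat\Delta\bar z_a)_a)=\mathcal T((b_a-F_0\bar z_a)_a)$ for $\widehat\Delta\in\mathcal H$. Put $\widehat F=F_0+\widehat\Delta$.
> 5. Return a gain that stabilizes every drift $\widehat F+\Delta$ with $\Delta\in\mathcal H$ and $\|\Delta\|_2\le\varrho/3$. If none exists, return $0$.

The excursions from each $z_a$ have independent, identically distributed positive lengths. Hence there are finitely many resets almost surely.

**Proposition 3.1.** If $\sigma(\Sigma)\le\sigma$, then $\widehat F-F\in\mathcal H$ almost surely. With probability at least $1-\delta$,
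$$
\|\widehat F-F\|_2\le64\,\sigma\sqrt{\frac{d(d+\log(2/\delta))}{T}}.
$$

*Proof.* Define $\mathcal A\Delta=\mathcal T((\Delta\bar z_a)_a)$ on $\mathcal H$. Since $|\bar z_a-z_a|\le\eta$, (3.4) gives $\|\mathcal A\Delta-\Delta\|_2\le\|\Delta\|_2/2$. Thus Step 4 has a unique solution, and $\mathcal A^{-1}$ enlarges spectral norms by a factor of at most two.

We have $b_a=F\bar z_a+\zeta_a$, where $w_aT\zeta_a$ is the integral of $\sum_jG_jz_s\,dW_j$ over block $a$. Therefore $\widehat F-F=\mathcal A^{-1}\mathcal T\zeta$.

By (3.3), $\langle\mathcal T\zeta,H\rangle$ is the terminal value of a continuous martingale with quadratic variation at most
$$
\sigma^2(1+\eta)^2\,T^{-1}\langle H,V^{-1}H\rangle.
$$
Its stochastic exponential has expectation at most one. Hence Lemma 3.4 applies to $\sqrt T\,\mathcal T\zeta/(\sigma(1+\eta))$. The claim follows from $2\cdot27(1+\eta)<64$. ∎

**Theorem 3.1.** For all $n,m,d\ge1$, $\sigma,\varrho>0$ and $0<\delta\le1/4$,
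$$
T^*\le c\,\frac{\sigma^2}{\varrho^2}\,d\Big(d+\log\frac1\delta\Big).
$$

*Proof.* Run Algorithm 1 with $T=192^2\sigma^2\varrho^{-2}d(d+\log(2/\delta))$. It uses time at most $2T$. With probability at least $1-\delta$, we have $\|\widehat F-F\|_2\le\varrho/3$.

On that event, the set of drifts in Step 5 lies in $F+\mathcal H$, within distance $2\varrho/3$ of $F$. It therefore has a common stabilizer. It also contains $F$, so the returned gain stabilizes $\Sigma$. ∎

**B. A matching lower bound**

Set $\eta=1/200$ and $\sigma_-^2=(1-\eta)\sigma^2$. By Lemma A.2, there are an integer $k$ with $cd\le k\le d$ and matrices $D_1,\dots,D_d\in\mathbb R^{k\times k}$ such that
$$
\sigma_-^2|u|^2I\preceq\sum_jD_juu^\top D_j^\top\preceq\sigma^2|u|^2I. \tag{3.5}
$$
Put $\varepsilon=2\varrho/\eta$, $\kappa=\varepsilon/(k\sigma^2)$ and $a=(1-\eta)\kappa\varepsilon/2$. For orthogonal $U\in O(k)$, let $\Sigma^U$ be the system
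$$
dX=(aX+\varepsilon Uu)\,dt+\sum_jD_ju\,dW_j.
$$

**Lemma 3.5.** Each $\Sigma^U$ has noise level at most $\sigma$ and margin at least $\varrho$. If $\Sigma^U$ and $\Sigma^{U'}$ have a common stabilizer, then
$$
\det U=\det U',\qquad \operatorname{Tr}(U^\top U')\ge k/2.
$$

*Proof.* The noise bound follows from (3.5). By (2.2), hidden perturbations have the form $[0\ \Delta]$. For such a perturbation and $K=-\kappa U^\top$,
$$
\mathcal L_K(I)\preceq(2a-2\kappa\varepsilon+2\kappa\|\Delta\|_2+k\sigma^2\kappa^2)I=2\kappa(\|\Delta\|_2-\varrho)I.
$$
This proves the margin bound.

Now let $K$ be any stabilizer of $\Sigma^U$. The mean of $X$ tends to zero, so $aI+\varepsilon UK$ is Hurwitz, and hence so is $UK$. Thus $\det(-UK)>0$, which proves the determinant claim.

Take $P\succ0$ from Lemma 2.1, normalized by $\operatorname{Tr}P=1$. By (3.5),
$$
2aP+\varepsilon(PUK+K^\top U^\top P)+\sigma_-^2K^\top K\prec0.
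$$
Put $\widetilde K=\sigma_-^2K/\varepsilon$, $b=(1-\eta)^2/k$ and $H=\widetilde K+U^\top P$. Completing the square gives
$$
H^\top H\prec P^2-bP.
$$
Hence every eigenvalue $p_i$ of $P$ exceeds $b$, and $\sum_i(p_i-b)=1-kb\le2\eta$. For an orthonormal eigenbasis $x_i$ of $P$,
$$
\|H\|_*\le\sum_i|Hx_i|\le\sum_i\sqrt{p_i(p_i-b)}\le\sqrt{2\eta}.
$$
Therefore $\|\widetilde K+bU^\top\|_*\le\sqrt{2\eta}+2\eta=0.11$. If $K$ also stabilizes $\Sigma^{U'}$, then
$$
k-\operatorname{Tr}(U^\top U')\le\|U-U'\|_*\le0.22/b<k/2.\qquad∎
$$

**Theorem 3.2.** For $n,m\ge d\ge1$, $\sigma,\varrho>0$ and $0<\delta\le1/4$,
$$
T^*\ge c\,\frac{\sigma^2}{\varrho^2}\,d\Big(d+\log\frac1\delta\Big).
$$
This holds even if $A$ and all noise matrices are known.

*Proof.* Add states obeying $dx'=-x'dt$, and inputs that have no effect, to reach dimensions $n$ and $m$. The noise and margin bounds persist. The leading $k\times k$ block of any stabilizer must stabilize the original system, so Lemma 3.5 still applies. Below, $u$ denotes the first $k$ inputs.

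Fix a procedure admissible in the definition of $T^*$, and put
$$
Z=\frac{\varepsilon^2}{2\sigma_-^2}\sup_U\mathbb E_U\tau.
$$
By (3.5), a change $\Delta$ of the input matrix can be written as $\Delta u=\sum_j\vartheta_j(u)D_ju$. The solution of least norm vanishes at $u=0$ and otherwise satisfies
$$
|\vartheta(u)|^2\le\frac{|\Delta u|^2}{\sigma_-^2|u|^2}. \tag{3.6}
$$

First compare $U=I$ with $U_i=I-2e_ie_i^\top$. These systems have no common stabilizer. Returning a stabilizer of $\Sigma^I$ therefore has probability at least $1-\delta$ under $I$, and at most $\delta$ under $U_i$. Lemma A.1 and (3.6) give
$$
\frac13\log\frac1\delta\le\mathrm{kl}(1-\delta,\delta)\le\frac{2\varepsilon^2}{\sigma_-^2}\,\mathbb E_I\int_0^\tau\frac{u_i^2}{|u|^2}\mathbf 1_{\{u\ne0\}}\,dt.
$$
Summing over $i$ yields
$$
Z\ge\frac k{12}\log\frac1\delta\ge\frac{\log2}6. \tag{3.7}
$$

Next compare $\Sigma^U$ with the system whose input matrix is zero. Let $p_U$ and $q_U$ be the probabilities of returning a stabilizer of $\Sigma^U$ under these two systems. Lemma A.1 and (3.6) give $\mathrm{kl}(p_U,q_U)\le Z$.

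Let $\bar p,\bar q$ be their averages under Haar measure. Then $\bar p\ge3/4$. By Lemmas 3.5 and A.3, any fixed gain stabilizes a set of $U$ of measure at most $e^{-k^2/24}$. Hence $\bar q\le e^{-k^2/24}$. Convexity of $\mathrm{kl}$ gives
$$
Z\ge\mathrm{kl}(\bar p,\bar q)\ge\bar p\log(1/\bar q)-\log2\ge k^2/32-\log2.
$$
With (3.7), this gives $7Z\ge k^2/32$, and so $Z\ge ck(k+\log(1/\delta))$. Since $\varepsilon=400\varrho$ and $k\ge cd$, the theorem follows. ∎

**C. Sampled observation**

Lemma 3.1 uses arbitrarily fine time scales, and $\mathcal H$ need not depend continuously on $\Gamma$. Nevertheless, finitely many measurements give a dimension-free observation time.

**Theorem 3.3.** Let $0<\delta\le1/4$. Suppose $\Sigma$ is stabilizable, and positive numbers $\sigma,L,J$ are known with
$$
\sigma(\Sigma)\le\sigma,\qquad\|F\|_2\le L,\qquad\|P^*\|_2\le J.
$$
There is a procedure that measures only the endpoints of constant-input experiments and has observation time at most
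$$
c\,\sigma^2J^2d\big(d+\log(1/\delta)\big).
$$
The number of experiments is polynomial in $n,m,d,L,J,1/J,\sigma,1/\sigma$ and $1/\delta$. With probability at least $1-\delta$, the procedure constructs a stabilizable model whose optimal cost matrix has norm at most $4J/3$. On the same event, every stabilizer of the model whose cost matrix has norm at most $2J$ stabilizes $\Sigma$.

*Proof.* A *probe* of a unit vector $z$, of duration $t$, consists of $M$ experiments from $z$, each of length $h=t/M$. Put $L_1=L+n\sigma^2$ and take $M\ge L_1t$.

The standard moment estimates for linear equations give $\|z_s-z\|_{L^4}\le c\sqrt{L_1s}$ and $|\mathbb Ez_s-z|\le cL_1s$ for $s\le h$. Each increment therefore equals
$$
hFz+\sum_jG_jz\,W_j(h)+\rho,\qquad|\mathbb E\rho|\le cL_1^2h^2,\quad\|\rho\|_{L^4}\le cL_1h.
$$
By independence, the sum of the increments divided by $t$ is $Fz+\zeta$ plus an error, where $\zeta\sim\mathcal N(0,\Gamma(z)/t)$. The sum of their outer products divided by $t$ is $\Gamma(z)$ plus an error. Both errors have mean square at most $cL_1^2(1+L_1t)/M$.

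Set $T=432^2\sigma^2J^2d(d+\log(4/\delta))$. We use at most $3N^2$ probes, of total duration at most $3T$. A tolerance $\gamma\le1$ will be fixed below. By Chebyshev's inequality, an $M$ polynomial in the parameters and $1/\gamma$ makes all the errors at most $\gamma$, except with probability $\delta/4$.

*Step 1: the noise.* Probe the normalized vectors $e_i+e_j$, $i\le j$, each for time $T/N^2$. Choose $\widehat G_1,\dots,\widehat G_d$ whose covariance map matches these estimates within $\gamma$. The true matrices are one possible choice. Polarization gives
$$
|\widehat v-v|\le\gamma_1:=4N\gamma\qquad\text{on unit pairs}.
$$

*Step 2: an approximate hidden space.* Let
$$
\mathcal Q=\{yz^\top:|y|=|z|=1,\ \widehat v(y,z)\le\gamma_1\}.
$$
This compact set contains $yz^\top$ for every silent unit pair, and $v\le2\gamma_1$ on it. Choose a basis $H_1,\dots,H_q\in\mathcal Q$ of its span with maximal volume. Here $q\le N^2$. By Cramer's rule, every member of $\mathcal Q$ has coordinates in $[-1,1]$ in this basis.

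Define $\mathcal B\Delta=(\langle H_i,\Delta\rangle)_{i\le q}$. Let $\mathcal E$ be the sum of the eigenspaces of $\mathcal B^*\mathcal B$ with eigenvalues at most $N^{-6}$. For $\Delta\in\mathcal E$ with $\|\Delta\|_F=1$, every silent unit pair satisfies
$$
|y^\top\Delta z|\le\sqrt q\,N^{-3}\le N^{-2}.
$$
Thus, for all unit $y,z$, the vectors $\Delta z$ and $\Delta^\top y$ are within $N^{-2}$ of the spans in (2.2). Since $\dim\mathcal E\le N^2$, the space $\mathcal E$ is $d$-thin.

For each $H_i=y_iz_i^\top$, probe $z_i$ for time $T/N^2$ and take the $y_i$-component. This estimates $\mathcal BF$. The Gaussian part of the error has mean square at most $2\gamma_1N^4/T$.

Apply the pseudoinverse of $\mathcal B$, truncated to singular values above $N^{-3}$. This gives an estimate $\widehat F_0$ of the projection $F_0$ of $F$ onto $\mathcal E^\perp$. Outside a further event of probability $\delta/4$,
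$$
\|\widehat F_0-F_0\|_F\le\gamma_2:=N^3\Big(N\gamma+\sqrt{8\gamma_1N^4/(T\delta)}\Big).
$$

*Step 3: the remaining drift.* Take the design of Lemma 3.3 for $\mathcal E$. Probe $z_a$ for time $w_aT$, obtaining an estimate $b_a$ of $Fz_a$. Set
$$
\widehat F=\widehat F_0+\mathcal T\big((b_a-\widehat F_0z_a)_a\big).
$$
Given the first two steps, the Gaussian terms $\zeta_a$ are independent, with covariances at most $\sigma^2I/(w_aT)$. By (3.3), Lemma 3.4 applies to $\sqrt T\,\mathcal T\zeta/\sigma$. Bound the other terms by (3.4). Outside a further event of probability $\delta/2$,
$$
\|\widehat F-F\|_2\le\frac1{16J}+\gamma_2+\sqrt{10d}\,(\gamma+\gamma_2).
$$

An inverse-polynomial choice of $\gamma$ now gives $2\|\widehat F-F\|_2+n\gamma_1\le1/(4J)$. Lemma 2.2, applied from $\Sigma$ to the model $(\widehat F,\widehat G_j)$, gives the bound $4J/3$. Applied from the model to $\Sigma$, with $\beta\le1/2$, it gives the last assertion. ∎

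**Remark 1.** For $d=1$, a suitable gain is found by running the discount method [1, Algorithm 1] on the model, followed by finitely many PI steps at discount zero. The successive discount factors need no new data.

**D. One Brownian motion**

For $d=1$, the model of [1], we obtain the exact constant for each system. Write
$$
\Sigma_\theta:\quad dX=[(A+\theta C)X+(B+\theta D)u]\,dt+(CX+Du)\,dW.
$$
Define
$$
r(\Sigma)=\inf\Big\{\max_{\theta\in S}|\theta|:\ S\subset\mathbb R\text{ finite and nonempty},\ \bigcap_{\theta\in S}\mathcal K(\Sigma_\theta)=\emptyset\Big\},
$$
with $\inf\emptyset=\infty$. For stabilizable $\Sigma$, Lemma 2.3 gives $r(\Sigma)\ge\varrho(\Sigma)/\sigma(\Sigma)>0$. Finite sets appear in this definition because a procedure may randomize its gain.

**Lemma 3.6.** Consider the systems with noise $G$ and drifts $F_0+\theta G$, where $\theta$ ranges over a compact interval $I$. Suppose every finite subfamily has a common stabilizer. For every $\varepsilon>0$, there is a finitely supported distribution $\nu$ on rational gains, with rational weights, such that
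$$
\sup_{\theta\in I}\nu\{K:K\text{ fails to stabilize at }\theta\}<\varepsilon. \tag{3.8}
$$

*Proof.* The failure sets $Z_K\subseteq I$ are closed fibers of one semialgebraic set. Their numbers of connected components therefore have a common finite bound $q\ge1$.

Let $\mu$ be a probability measure on $I$, and let $\varepsilon'>0$. Choose finitely many quantiles so that each remaining interval has mass at most $\varepsilon'/q$. By hypothesis and openness, some rational gain $K$ stabilizes at all the chosen points. Each component of $Z_K$ lies in one remaining interval, so $\mu(Z_K)\le\varepsilon'$. Thus $\inf_K\mu(Z_K)=0$ for every $\mu$.

The function $(\mu,\nu)\mapsto\sum_K\nu(K)\mu(Z_K)$ is affine in each variable. It is upper semicontinuous in $\mu$, which ranges over a weakly compact convex set. Under these conditions, Fan's minimax theorem [20] gives $\inf_\nu\sup_\mu=\sup_\mu\inf_\nu=0$. This yields (3.8), and the strict inequality lets us make the weights rational. ∎

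Call a procedure *$\delta$-sound* if, for every system with $d=1$, stabilizable or not,
$$
\mathbb P\big(\tau<\infty,\ \widehat K\notin\mathcal K(\Sigma)\big)\le\delta.
$$

> **Algorithm 2. Stabilization with one Brownian motion**
>
> **Input:** $\delta$.
>
> 1. In one unit of time, recover $G$, with a fixed sign convention, and $F_0$ by Lemmas 2.3 and 3.1. If $G=0$, then $F=F_0$ is known: return a stabilizer if one exists, and otherwise never stop.
> 2. Start from any $z$ with $Gz\ne0$ and hold the input constant. Reset to $z$ whenever $|Gz_s|=|Gz|/2$. Excluding resets, form
> $$Y(t)=\int_0^t\frac{(Gz_s)^\top(dX(s)-F_0z_s\,ds)}{|Gz_s|^2}.$$
> 3. For $t=1,2,\dots$, let $I_t$ be the closed interval with center $Y(t)/t$ and radius $\omega_t=\sqrt{2t^{-1}\log(4t(t+1)/\delta)}$.
> 4. Stop when some $\nu$ satisfies (3.8) on $I_t$ with $\varepsilon=\delta/2$. Take the first such $\nu$ in a fixed enumeration, and draw $\widehat K$ from it.

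**Theorem 3.4.** Let $d=1$, and let $\Sigma$ be stabilizable. Every family of $\delta$-sound procedures satisfies
$$
\liminf_{\delta\to0}\frac{\mathbb E_\Sigma\tau}{\log(1/\delta)}\ge\frac2{r(\Sigma)^2}.
$$
Algorithm 2 is $\delta$-sound, and its ratio converges to $2/r(\Sigma)^2$ for every stabilizable $\Sigma$.

*Proof.* The lower bound is trivial if $r(\Sigma)=\infty$. Otherwise take $\theta_1,\dots,\theta_k$ with no common stabilizer, and put $s=\max_i|\theta_i|>0$. The events
$$
\Omega_i=\{\tau\le t,\ \widehat K\notin\mathcal K(\Sigma_{\theta_i})\}
$$
cover $\{\tau\le t\}$. Soundness and Lemma A.1 give
$$
\mathbb E_\Sigma\big[\mathbf 1_{\Omega_i}e^{\theta_iW(t)-\theta_i^2t/2}\big]\le\delta.
$$
Hence, for $0<\eta<1$,
$$
\mathbb P_\Sigma(\tau\le t)\le k\delta e^{(s\eta+s^2/2)t}+2e^{-\eta^2t/2}.
$$
At $t=(1-\eta)\log(1/\delta)/(s\eta+s^2/2)$, the right side tends to zero with $\delta$. Use $\mathbb E\tau\ge t\,\mathbb P(\tau>t)$, let $\eta\to0$, and take the infimum over finite sets.

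For Algorithm 2, write $F=F_0+\theta_0G$. A change in the sign of $G$ is absorbed into $W$. Since $dX-F_0z_s\,ds=Gz_s(\theta_0\,ds+dW)$, we have exactly
$$
Y(t)=\theta_0t+W(t),
$$
with time counted from the start of Step 2. Thus $\mathbb P(\theta_0\notin I_t)\le\delta/(2t(t+1))$. All the intervals contain $\theta_0$ except with probability $\delta/2$. When they do, the final draw fails with conditional probability less than $\delta/2$. This proves soundness.

Fix $0<\eta<r'<r(\Sigma)$. By Lemma 3.6, the algorithm has stopped once $I_t\subseteq[\theta_0-r',\theta_0+r']$. Let $t_\delta$ be the least integer such that $\omega_t\le r'-\eta$ for all $t\ge t_\delta$. Then
$$
t_\delta\sim\frac{2\log(1/\delta)}{(r'-\eta)^2}.
$$
For $t\ge t_\delta$, failure to stop by time $t$ implies $|W(t)|>\eta t$. Hence
$$
\mathbb E_\Sigma\tau\le1+t_\delta+\sum_{t\ge1}2e^{-\eta^2t/2}.
$$
Let $\delta\to0$, and then $\eta\to0$ and $r'\uparrow r(\Sigma)$. The case $G=0$ is immediate. ∎

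## 4. Examples

**A scalar system.** Let $n=m=d=1$ and $D\ne0$. Put $\beta=B/D$, $a=A-\beta C$ and $s=C+DK$. The gain $K$ stabilizes $\Sigma_\theta$ exactly when
$$
2a+2(\beta+\theta)s+s^2<0.
$$
If $a<0$, then $s=0$ works for every $\theta$, and $r=\infty$.

If $a\ge0$, then $\Sigma_\theta$ is stabilizable exactly when $|\beta+\theta|>\sqrt{2a}$. Finitely many such systems with the same sign of $\beta+\theta$ have a common stabilizer: take $s=-(\beta+\theta)$ for the one with the smallest $|\beta+\theta|$. So, for stabilizable $\Sigma$, we have $r=|\beta|-\sqrt{2a}$. The optimal time in Theorem 3.4 is then asymptotic to
$$
\frac{2\log(1/\delta)}{\big(|B/D|-\sqrt{2(A-BC/D)}\big)^2}.
$$

**The system of [1, Section 4].** Here
$$
A=\begin{bmatrix}3&6\\11&-7\end{bmatrix},\quad
B=\begin{bmatrix}7\\2\end{bmatrix},\quad
C=\begin{bmatrix}0.6&0.1\\-0.3&0.7\end{bmatrix},\quad
D=\begin{bmatrix}0.2\\0.1\end{bmatrix}.
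$$
For $K=(-3,-2)$, the system $\Sigma_\theta$ has
$$
\mathcal L_K(I)=\begin{bmatrix}-35.64&-3.3-0.9\theta\\-3.3-0.9\theta&-21.66+\theta\end{bmatrix}.
$$
This matrix is negative definite at $\theta=\pm14$, and hence between these values.

After the arbitrarily short experiments of Lemma 3.1, observe $Y$ for one time unit. Return any gain that stabilizes all drifts $F_0+\theta G$ with $|\theta-Y(1)|\le7$. Such a gain exists and is correct whenever $|W(1)|\le7$. The failure probability is at most $2e^{-49/2}<10^{-10}$. This calculation assumes continuous observation, whereas the experiment in [1] averages $10^4$ sampled trajectories of unit length.

## 5. Conclusion

With resets and exact continuous observation, a stabilizer can be learned in a time that depends only on the noise level, the margin, the confidence and the number of Brownian motions. The order is optimal when $n,m\ge d$. For one Brownian motion, the problem reduces to estimating a single scalar drift, which gives the exact asymptotic constant for sound procedures.

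We have not bounded the computation needed to fit the noise matrices or to select the designs and common stabilizers. The optimal number of discrete measurements remains open, as do the cases of measurement noise and of experiments without resets.

## Appendix A. Some helpful lemmas

**Lemma A.1.** Let $\Sigma,\Sigma'$ have the same noise matrices. Suppose $(F'-F)z=\sum_j\vartheta_j(z)G_jz$, with $\vartheta$ bounded and Borel. Fix a procedure and a Borel set $\mathcal S$ of gains. Put $\Omega_t=\{\tau\le t,\widehat K\in\mathcal S\}$, $\Omega_\infty=\bigcup_{t<\infty}\Omega_t$ and
$$
\mathcal Z_t=\exp\Big(\int_0^t\vartheta(z_s)^\top dW-\frac12\int_0^t|\vartheta(z_s)|^2ds\Big).
$$
Then $\mathbb P'(\Omega_t)=\mathbb E[\mathbf 1_{\Omega_t}\mathcal Z_t]$, and
$$
\mathrm{kl}\big(\mathbb P(\Omega_\infty),\mathbb P'(\Omega_\infty)\big)\le\frac12\,\mathbb E\int_0^\tau|\vartheta(z_s)|^2ds.
$$

*Proof.* Continue the experiment with zero input after $\tau$. By Girsanov's theorem, $W-\int\vartheta\,ds$ is a Brownian motion on $[0,t]$ under $\mathcal Z_t\mathbb P$. Under this measure, the record solves the equation of $\Sigma'$ with the same procedure. Uniqueness between consecutive decisions identifies its law, which proves the first claim.

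The event $\Omega_t$ is determined by time $\tau\wedge t$. Data processing bounds the corresponding Bernoulli entropy by
$$
-\mathbb E\log\mathcal Z_{\tau\wedge t}=\frac12\mathbb E\int_0^{\tau\wedge t}|\vartheta(z_s)|^2ds.
$$
Let $t\to\infty$ and use lower semicontinuity of $\mathrm{kl}$. ∎

**Lemma A.2.** Let $\eta=1/200$. There is an absolute constant $c_0\ge1$ such that, for every $d\ge1$ and $k=\max\{1,\lfloor d/c_0\rfloor\}$, some $D_1,\dots,D_d\in\mathbb R^{k\times k}$ satisfy
$$
(1-\eta)|y|^2|u|^2\le\sum_j(y^\top D_ju)^2\le|y|^2|u|^2\qquad\text{for all }y,u.
$$

*Proof.* The case $k=1$ is trivial. Otherwise we use the rank-one case of [21, Theorem 2.3]. It states that, for fixed $\varepsilon\in(0,1)$ and $d\ge c(\varepsilon)k$, a normalized Gaussian linear map $\mathbb R^{k\times k}\to\mathbb R^d$ preserves, with positive probability, the squared Frobenius norm of every rank-one matrix within factors $1\pm\varepsilon$. Take $\varepsilon=\eta/2$ and divide the map by $\sqrt{1+\varepsilon}$. ∎

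**Lemma A.3.** If $U$ is Haar distributed on $O(k)$, then $\mathbb P(\operatorname{Tr}U\ge k/2)\le e^{-k^2/24}$.

*Proof.* Write a standard Gaussian $k\times k$ matrix in polar form as $US$. Then $U$ is Haar distributed and independent of $S$, and $\mathbb ES=\mu I$ by rotation invariance. We have $\mathbb E\operatorname{Tr}S^2=k^2$ and $\mathbb E\operatorname{Tr}S^4=k^2(2k+1)\le3k^3$. Hölder's inequality gives $k^2\le(k\mu)^{2/3}(3k^3)^{1/3}$, so $\mu^2\ge k/3$.

Jensen's inequality, conditionally on $U$, now gives
$$
\mathbb Ee^{t\operatorname{Tr}U}\le\mathbb Ee^{(t/\mu)\operatorname{Tr}(US)}=e^{kt^2/(2\mu^2)}\le e^{3t^2/2}.
$$
Apply Markov's inequality with $t=k/6$. ∎
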